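# Faster Algorithms for the Detection and Construction of Monge Sequences

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Monge sequence is an ordering of the cells of a cost matrix along which the greedy algorithm solves the transportation problem for all supplies and demands. For an $m\times n$ matrix with $m\le n$, Alon, Cosares, Hochbaum, and Shamir (1989) find such a sequence, or show that there is none, in $O(m^2n\log n)$ time and $O(m^2n)$ space. For arbitrary matrices we do this deterministically in $O(m^2n\log(2n/m))$ time and $O(mn)$ space, or with randomization in $O(m^2n\log n/\log m)$ expected time. For matrices in which no $2\times2$ submatrix has equal diagonal sums, we obtain expected time $O(mn^{11/6+\varepsilon})$, which is $O(n^{2.834})$ in the square case. This bound grows by a factor $\sqrt\tau$ if a value may occur up to $\tau$ times in the difference of two rows or of two columns.

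## 1. INTRODUCTION

By a theorem of Hoffman [10], the greedy algorithm solves every transportation problem with a given cost matrix exactly when it treats the variables in the order of a Monge sequence. Alon, Cosares, Hochbaum, and Shamir [2, Theorem 5.4] showed how to detect and construct such a sequence for an $m\times n$ matrix, $m\le n$, in $O(m^2n\log n)$ time and $O(m^2n)$ space. In linear space their bound is $O(m^2n^2)$. To our knowledge these have remained the best bounds for the problem. The faster of their algorithms sorts and stores the difference of every two rows, so its data structure alone has cubic size for a square matrix.

We give three algorithms, all based on the fact that a single Monge sequence encodes every one of these sorted lists. The first two apply to every matrix. One is deterministic and takes $O(m^2n\log(2n/m))$ time and $O(mn)$ space. For square matrices it removes the logarithm and reduces the space from cubic to the size of the input. The other takes $O(m^2n\log n/\log m)$ expected time, which is $O(m^2n)$ whenever $n$ is bounded by a polynomial in $m$.

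The third algorithm is our main result. Let $\tau$ be the largest number of times that one value occurs in the difference of two distinct rows, or of two distinct columns. A matrix with $\tau=1$ is called *nondegenerate*; almost every real matrix is of this kind. For every fixed $\varepsilon>0$ the algorithm runs in expected time
$$O(\sqrt\tau\; m\,n^{11/6+\varepsilon}),$$
without knowing $\tau$. For square matrices the exponent is below 3 whenever $\tau\le n^{c}$ with a constant $c<1/3$. We do not obtain a subcubic construction for all matrices with more ties than this. However, a *given* ordering can be tested in deterministic time $O(mn^{11/6+\varepsilon})$, whatever the ties.

The randomized algorithms always answer correctly. The subcubic bounds use fast matrix multiplication, and we show that even the nondegenerate problem is at least as hard as detecting a triangle in a graph.

## 2. PRELIMINARIES AND BACKGROUND

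Let $C=(c_{ij})$ be a real $m\times n$ matrix, $2\le m\le n$. The transportation problem asks for a nonnegative matrix $(x_{ij})$ with prescribed row and column sums that minimizes $\sum c_{ij}x_{ij}$. An *ordering* is a bijection $\pi$ from the cells $(i,j)$ to $\{1,\dots,mn\}$. The greedy algorithm visits the cells in this order and makes each variable as large as the remaining supply and demand allow. The ordering is a *Monge sequence* if
$$c_{ij}+c_{rs}\le c_{is}+c_{rj}\quad\text{whenever $(i,j)$ precedes both $(i,s)$ and $(r,j)$.}\tag{M}$$
Put $d_{ir}(j)=c_{ij}-c_{rj}$. The inequality in (M) then reads $d_{ir}(j)\le d_{ir}(s)$.

As in [2], a *quadruple* is a $2\times2$ submatrix, and one of its diagonals is *small* if its sum is at most that of the other. An ordering *satisfies* a quadruple if the first of the four cells lies on a small diagonal, and *violates* it otherwise. If $(i,j)$ precedes $(i,s)$ and $(r,j)$, then the first cell is $(i,j)$ or $(r,s)$. Hence an ordering is a Monge sequence if and only if it satisfies every quadruple. In particular, a Monge sequence restricts to a Monge sequence of each submatrix.

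Our algorithms access $C$ only by comparing the two diagonal sums of a quadruple, at unit cost. All other operations are on words of $O(\log n)$ bits. Logarithms are to base 2.

A *row strip* $(i,r;S)$ is the submatrix on two rows $i,r$ and a set $S$ of columns. Its *length* is $|S|$, and it is *sorted* if $S$ is listed in nondecreasing order of $d_{ir}$. Column strips are defined by transposition, as are the column versions of the notions below. An ordering satisfies a strip if it satisfies all quadruples in it.

We shall use the iterative phase of the algorithm of [2], applied to an arbitrary family of strips. Suppose that some cells have been *placed*. The strip $(i,r;S)$ *blocks* an unplaced cell $(i,j)$, $j\in S$, if $(r,j)$ is unplaced and
$$d_{ir}(j)>\mu:=\min\{d_{ir}(s): s\in S,\ (i,s)\text{ unplaced}\}.$$
The same definition applies with $i$ and $r$ exchanged. As more cells are placed, the set of strips blocking a given cell can only shrink.

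The *elimination procedure* works in rounds. Each round places all unplaced cells that are unblocked at its start. The procedure fails if a round places nothing while cells remain. Otherwise it orders the cells by round, and lexicographically within a round.

LEMMA 2.1. *Given a family of sorted strips of total length $\Lambda$, elimination finds an ordering that satisfies all of them if one exists, and fails otherwise. It takes $O(mn+\Lambda)$ time.*

*Proof.* Suppose an ordering is produced, and consider a quadruple on columns $j,s$ of a strip $(i,r;S)$, with first cell $(i,j)$. At the start of the round that placed $(i,j)$, all four cells were unplaced and $(i,j)$ was unblocked. Thus $d_{ir}(j)\le d_{ir}(s)$, and the quadruple is satisfied.

Conversely, let $\pi$ satisfy the family, and let $(i,j)$ be the first cell in $\pi$ that is currently unplaced. If a row strip blocked it, there would be unplaced cells $(r,j),(i,s)$ with $d_{ir}(s)<d_{ir}(j)$, and $\pi$ would violate their quadruple. Column strips are symmetric. Hence every round makes progress.

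For the implementation, keep for each cell the number of strips blocking it. For each strip $(i,r;S)$, and likewise with $i,r$ exchanged, keep two cursors that move through $S$ in nondecreasing order of $d_{ir}$. The first rests on the earliest $s$ with $(i,s)$ unplaced, and so represents $\mu$. The second rests on the earliest column with value greater than $\mu$.

When $(i,j)$ is placed, visit each strip containing it. Decrement the counter of $(r,j)$ if the strip was blocking that cell. Then advance the cursors, and decrement the counter of $(i,s)$ for each column $s$ passed by the second cursor whose two cells in the strip are unplaced. A cell whose counter reaches zero is queued for the next round. Cursors never move back, and the final ordering is obtained by one bucket sort. ∎

The work following [2] has mainly widened the setting. Dietrich [6] related Monge sequences to antimatroids and allowed forbidden arcs, and Shamir [14] gave an algorithm that takes advantage of sparsity in that case. General networks were treated by Adler, Hoffman, and Shamir [1], and higher-dimensional arrays by Rudolf [13]. Matrices that become Monge matrices after permuting rows and columns can be recognized in nearly linear time, but they form a much smaller class; see the survey [4].

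## 3. OBSERVATIONS

Fix an ordering $\pi$. For distinct rows $i,r$, let $H_{ir}$ be the list of columns $j$ with $\pi(i,j)<\pi(r,j)$, in increasing order of $\pi(i,j)$. Let $L_{ir}=L_{ir}(\pi)$ consist of $H_{ir}$ followed by the reverse of $H_{ri}$. This list contains every column once, and $L_{ri}$ is its reverse. For columns $j,s$, define a list $L^{js}$ of all rows in the same way.

OBSERVATION 3.1. *If $j$ precedes $s$ in $L_{ir}$, then $\pi$ satisfies the quadruple on rows $i,r$ and columns $j,s$ if and only if $d_{ir}(j)\le d_{ir}(s)$. Thus $\pi$ is a Monge sequence if and only if every $L_{ir}$ is sorted by $d_{ir}$.*

*Proof.* If the first cell of a quadruple is $(i,j)$, then $j\in H_{ir}$, and $s$ is either later in $H_{ir}$ or in $H_{ri}$. So $j$ precedes $s$ in $L_{ir}$. If the first cell is $(r,s)$, then $s$ precedes $j$ in $L_{ri}$, with the same conclusion. In the other two cases $s$ precedes $j$ in $L_{ir}$. Hence $j$ precedes $s$ exactly when the first cell is $(i,j)$ or $(r,s)$. ∎

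The *gap* of a quadruple is the absolute difference of its diagonal sums. A quadruple on rows $i,r$ and columns $j,s$ is *critical* if its gap is positive, no column $v$ has $d_{ir}(v)$ strictly between $d_{ir}(j)$ and $d_{ir}(s)$, and the same holds after transposition.

OBSERVATION 3.2. *An ordering that satisfies all critical quadruples is a Monge sequence.*

*Proof.* Otherwise take a violated quadruple of least gap. It is not critical. After transposing and renaming if necessary, $d_{ir}(j)<d_{ir}(v)<d_{ir}(s)$ for some $v$, while $s$ precedes $j$ in $L_{ir}$. Then $s$ precedes $v$ or $v$ precedes $j$, which gives a violated quadruple of smaller gap. ∎

Criticality depends on $C$ alone. Its counterpart for $\pi$ is the following. A quadruple on rows $i,r$ and columns $j,s$ is *$K$-close* if $j,s$ are at most $K$ places apart in $L_{ir}$ and $i,r$ are at most $K$ places apart in $L^{js}$.

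Let $\pi$ be an ordering of a $p\times q$ matrix with $p\le q$ (otherwise transpose), and let $K\ge1$. List the cells of each row in the order $\pi$, and cut this list into *segments* of $a=\lceil\sqrt p\,\rceil$ cells, the last possibly shorter. The family $F_K(\pi)$ consists of the following strips.

(a) For every two cells $(i,j),(i,s)$ of one segment, take the column strip on $j,s$ whose rows are those at most $K$ places from $i$ in $L^{js}$.

(b) For every segment of a row $i$ and every $r\ne i$, let $j'$ be the last column of the segment that belongs to $H_{ir}$, if there is one. Take the row strip on $i,r$ whose columns are those at most $K$ places from $j'$ in $L_{ir}$.

OBSERVATION 3.3. *The family $F_K(\pi)$ has $O(p^{3/2}q)$ strips, each of length at most $2K+1$. Every $K$-close quadruple lies in one of them.*

*Proof.* There are at most $pqa$ strips of type (a) and $p^2\lceil q/a\rceil$ of type (b). Let a $K$-close quadruple on rows $i,r$ and columns $j,s$ have first cell $(i,j)$. If $(i,s)$ is in the same segment, the quadruple lies in a strip of type (a).

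Otherwise $(i,s)$ is in a later segment. Since $j\in H_{ir}$, the column $j'$ is defined for $r$ and the segment of $(i,j)$. In $L_{ir}$, the column $j$ equals or precedes $j'$, and $s$ follows $j'$. Both are therefore at most $K$ places from $j'$. ∎

OBSERVATION 3.4. *An ordering $\pi$ is a Monge sequence if and only if it satisfies $F_1(\pi)$.*

*Proof.* Only sufficiency needs proof. Let $E$ be the matrix with entries $e_{ij}=-3^{-\pi(i,j)}$. In every quadruple of $E$, the diagonal containing the first cell has the strictly smaller sum. Hence $e_{ij}-e_{rj}$ increases strictly along $L_{ir}$, and similarly for columns.

Suppose $\pi$ violates a quadruple of $C$, and choose one whose gap *in $E$* is least. By Observation 3.3 it is not 1-close. So we may assume that $j,v,s$ occur in this order in $L_{ir}$ for some $v$, and that $d_{ir}(j)>d_{ir}(s)$. Then $d_{ir}(j)>d_{ir}(v)$ or $d_{ir}(v)>d_{ir}(s)$. Either inequality gives a violated quadruple of $C$ with a smaller gap in $E$. ∎

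NOTE. A Monge sequence is thus certified by $O(m^{3/2}n)$ of the inequalities (M), although the lists $L_{ir}$ have total length of order $m^2n$.

## 4. A SIMPLE ALGORITHM

By Observation 3.1, Monge sequences for the two halves of a matrix can replace both the sorting and the storage of the row differences.

THE ALGORITHM.

1. Transpose the matrix if it has more rows than columns. If it now has one row, return any ordering.
2. Split the columns into two halves, and recursively find Monge sequences $\pi_1,\pi_2$ for them. If either half has none, stop: $C$ has none.
3. Run elimination on all row strips of full length. Generate the sorted strip on rows $i,r$ as it is needed, by merging $L_{ir}(\pi_1)$ and $L_{ir}(\pi_2)$.

THEOREM 4.1. *For every $m\times n$ matrix with $m\le n$, the algorithm constructs a Monge sequence or determines that none exists, in $O(m^2n\log(2n/m))$ time and $O(mn)$ space.*

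*Proof.* Correctness follows from Lemma 2.1 and Observation 3.1.

Consider step 3 for a $p\times q$ matrix, $p\le q$. Store the cells of each half-row in the order $\pi_1$ or $\pi_2$. To traverse $L_{ir}(\pi_h)$, walk forward through row $i$, skipping columns outside $H_{ir}$, and then backward through row $r$, skipping columns outside $H_{ri}$. This takes $O(q)$ time and $O(1)$ words, and so does merging two such traversals. Each cursor of Lemma 2.1 runs its own copy of the merge, and one further pass initializes the counters. The strips containing $(i,j)$ are indexed by the rows $r\ne i$ and need not be stored. Step 3 therefore takes $O(p^2q)$ time and $O(pq+p^2)=O(pq)$ space. The sizes of the active calls decrease geometrically, so the total space is $O(mn)$.

The submatrices at one depth of the recursion are disjoint. Their total cost is thus $O(mnx)$, where $x$ bounds their shorter sides. For the first $\lceil\log(n/m)\rceil$ levels we take $x=m$. After these, both sides are at most $m$, and every two further levels reduce a bound $x$ on both sides to $\lceil x/2\rceil$. The remaining levels together cost $O(m^2n)$. ∎

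## 5. A FASTER ALGORITHM FOR WIDE MATRICES

When $n$ is much larger than $m$, we return to explicit lists and speed up the sorting. An ordering that satisfies a random sample of short strips turns out to satisfy, and hence to sort, most of the others. The proof is the sampling argument of Clarkson [5], in the form given by Gärtner and Welzl [9].

Let $k=\lceil\sqrt m\,\rceil$. We may assume $k\ge9$, as Theorem 4.1 covers bounded $m$.

LEMMA 5.1. *Let a family of row strips have total length $O(m^2n)$, each strip having length at most $2k$. In $O(m^2n)$ expected time one can either sort all of them or determine that $C$ has no Monge sequence.*

*Proof.* Let there be $N$ strips. Draw $t=\lceil N/\log k\rceil$ of them independently and uniformly, and sort these by comparisons, in $O(m^2n)$ expected time. Run elimination on the sample. If it fails, $C$ has no Monge sequence.

Otherwise let $\sigma$ be the resulting ordering. Arrange every strip $(i,r;S)$ of the family in the order of $L_{ir}(\sigma)$. One bucket sort does this for all strips, the key of $j$ being $\sigma(i,j)$ if $\sigma(i,j)<\sigma(r,j)$ and $2mn+1-\sigma(r,j)$ otherwise. By Observation 3.1, the strips satisfied by $\sigma$ are now sorted. Find the others by a scan and sort them by comparisons.

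To bound their number, consider elimination on $t+1$ independent draws $T_0,\dots,T_t$. Call an index $h$ *essential* if omitting $T_h$ changes the set placed in some round. In the first such round of the run on all the draws, some cell is blocked by $T_h$ and by no other draw. The set of draws blocking a cell only shrinks, so each cell plays this part for at most one $h$. There are thus at most $mn$ essential indices, and by symmetry 0 is essential with probability at most $mn/(t+1)$.

If $T_1,\dots,T_t$ yield an ordering that does not satisfy $T_0$, then 0 is essential. The expected number of strips left for sorting is therefore at most $Nmn/(t+1)\le mn\log k$. They cost $O(mnk\log^2k)=O(m^2n)$ expected time. ∎

We now sort all $\binom m2$ full row strips at once by quicksort with $k$ pivots (cf. [3, 8]). The columns of each strip initially form one *part*. A *stage* treats all current parts with one application of Lemma 5.1.

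A part with at most $k$ columns is submitted as one strip and is then finished. In a part with $x>k$ columns, choose $k$ pivots at random, divide the other columns into $\lceil(x-k)/k\rceil$ groups of at most $k$, and submit each group together with the pivots. These strips have total length at most $2x$. A scan of the sorted strips locates every column among the pivot values. Columns whose value equals that of a pivot are finished. The columns in each open interval determined by the pivot values form a new part. A stage takes $O(m^2n)$ expected time, whatever happened before it.

Consider a part of size $x>k$ in sorted order. Two columns $h$ places apart stay in one part with probability at most $e^{-hk/x}$. The new part of a given column thus has expected size at most
$$1+2\sum_{h\ge1}e^{-hk/x}\le 1+\frac{2x}{k}\le\frac{3x}{k}\le\frac{x}{\sqrt k}.$$
By Markov's inequality and a union bound over strips and columns, a part larger than $k$ remains after $g$ stages with probability at most $m^2n^2k^{-g/2}$. The expected number of stages is therefore $O(\log n/\log k)$. A final application of Lemma 2.1 to the sorted strips gives the following.

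THEOREM 5.2. *For every $m\times n$ matrix with $2\le m\le n$, one can construct a Monge sequence or determine that none exists in $O(m^2n\log n/\log m)$ expected time. The answer is always correct.*

## 6. A SUBCUBIC ALGORITHM FOR MATRICES WITH FEW TIES

By Observations 3.2 and 3.3, it is enough to find an ordering $\sigma$ in which all critical quadruples are $K$-close for a small $K$, and then to run elimination on $F_K(\sigma)$. We first show how to construct this family without traversing the lists, and then how to find $\sigma$.

Fix $\rho$ with $5/2\le\rho<3$ such that the Boolean product of an $\lceil N^{3/2}\rceil\times N$ matrix and an $N\times N$ matrix can be computed in $O(N^\rho)$ time. Uznański [15, Corollary 1.2] proved that the exponent of matrix multiplication with dimensions $N,N,N^\kappa$ is at most $1+\kappa+1/(4\kappa)$ for $\kappa\ge1$. Hence $\rho$ can be taken arbitrarily close to $8/3$. The earlier bound of Le Gall and Urrutia [11, Table 3] allows $\rho=2.797$. Put
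$$\gamma=(\rho-1)/2,\qquad\text{so that}\quad 3/4\le\gamma<1 .$$

The next lemma adapts Matoušek's method for dominance products [12]. The division into phases and balanced pieces follows the approach of Duan and Pettie [7] to the $(\max,\min)$ product.

LEMMA 6.1. *Let $\pi$ be an ordering of a $p\times q$ matrix, let $N=\max(p,q)$, and suppose that $u=\lceil\sqrt K\,N^\gamma\rceil\le\min(p,q)$. Then the strips of $F_K(\pi)$ can be constructed and sorted deterministically in $O(pqu\log N)$ time.*

*Proof.* From $u\le N$ and $\gamma\ge3/4$ we get $\sqrt K\le N^{1-\gamma}\le N^{\gamma-1/2}$, and hence $K\sqrt N\le u$. Set $b=\lceil u/(K\sqrt N)\rceil$, so that $bK\sqrt N\le2u$.

Cut $\pi$ into *phases* of $Nu$ consecutive cells. Within each phase, cut the cells of each row, in the order $\pi$, into *runs* of $b$ cells, and those of each column into *batches* of $u$ cells. In each case the last piece may be shorter. Since $pq\ge Nu$, there are at most $2pq/(Nu)$ phases. A phase has at most $Nu/b+N\le2KN^{3/2}$ runs and at most $2N$ batches.

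A run in row $i$ is *marked for $r$* if it contains a cell $(i,j)$ with $j\in H_{ir}$. We compute all marks, one phase at a time. If $(r,j)$ follows $(i,j)$, then it either belongs to the batch of $(i,j)$ or follows that entire batch. Marks of the first kind are found by inspecting all pairs of cells in each batch, in $O(Nu^2)$ time.

For the second kind, define Boolean matrices $X$ and $Y$. For a run $R$ and a batch $B$, let $X[R,B]=1$ if they share a cell. For a batch $B$ in column $j$ and a row $r$, let $Y[B,r]=1$ if $(r,j)$ follows all of $B$. The marks of the second kind are the ones of $XY$. Splitting $X$ into $O(K)$ blocks of $\lceil N^{3/2}\rceil$ rows, we compute this product in time $O(KN^\rho)=O(Nu^2)$. All phases together take $O(pqu)$ time.

Within the same bound, store for every run and every $r$ the nearest earlier and later runs of the same row that are marked for $r$. From any position in row $i$, the nearest member of $H_{ir}$ on either side can now be found by scanning at most two runs. So in $O(b)$ time we can find the column $j'$ of a strip of type (b), or move one place in either direction in $L_{ir}$. At the junction of the two halves of $L_{ir}$ we search from the end of row $i$ or row $r$. The transposed construction does the same for the lists $L^{js}$.

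There are $O(pq\sqrt N)$ strips, and each is constructed in $O(Kb)$ time, for a total of $O(pqu)$. Their total length is also $O(pqu)$, and sorting them costs at most a further factor $\log N$. ∎

COROLLARY 6.2. *For every $m\times n$ matrix with $m\le n$, whether a given ordering is a Monge sequence can be decided deterministically in $O(mn^{1+\gamma}\log n)$ time.*

*Proof.* If $m\ge\lceil n^\gamma\rceil$, use Observation 3.4 and Lemma 6.1 with $K=1$. Otherwise check all the lists $L_{ir}$ in $O(m^2n)$ time. ∎

To find $\sigma$ we halve the matrix as in Section 4, but let the two halves share a random sample, which serves as a set of splitters as in [8]. We may assume that $n$ exceeds a suitable constant. For a trial value of $K$, put
$$\ell=\lceil\log n\rceil,\qquad \lambda=4\ell^2,\qquad U=\lceil\sqrt K\,n^\gamma\rceil .$$

Build a binary tree of column sets, with the set of all columns at the root. A node with at most $2U$ elements is a leaf. For any other node $J$, choose a uniformly random subset $Z_J$ of size $\lceil |J|/\ell\rceil$ and divide $J\setminus Z_J$ as evenly as possible into two sets. Adding $Z_J$ to each gives the children $J_1,J_2$. Build a tree of row sets by the same rule.

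Each child has between $|J|/2$ and $2|J|/3$ elements, and $|J_1|+|J_2|\le(1+2/\ell)|J|$. The depth is therefore at most $2\ell$, and each level has total size at most $e^4$ times that of the root. Summing over the row nodes $I$ and the column nodes $J$, we get
$$\sum_I|I|=O(m\log n),\qquad \sum_J|J|=O(n\log n).\tag{1}$$

THE ALGORITHM. For $K=1,2,4,\dots$, perform the following trial with fresh random choices.

1. If $m\le2U$, apply the algorithm of Section 4 and stop. Otherwise build the two trees.
2. For every row node $I$ and column node $J$, in increasing order of $|I|+|J|$, compute an ordering $\pi_{I,J}$ of the submatrix $C[I,J]$. If $I$ or $J$ is a leaf, use the algorithm of Section 4. Otherwise:
   - (i) Run elimination on $C[I,J]$ with the family
   $$F_K(\pi_{I,J_1})\cup F_K(\pi_{I,J_2})\cup F_K(\pi_{I_1,J})\cup F_K(\pi_{I_2,J}),$$
   and call the resulting ordering $\sigma$.
   - (ii) Run elimination on $C[I,J]$ with the family $F_K(\sigma)$. The result is $\pi_{I,J}$.

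   If any of these computations fails, stop: $C$ has no Monge sequence.
3. Test the ordering obtained for the two roots by Corollary 6.2. Return it if it is a Monge sequence, and otherwise begin the next trial.

Every strip used is a submatrix of $C$, so a failure does prove that no Monge sequence exists. Every ordering returned is a Monge sequence, by the test or by Theorem 4.1. It remains to bound the running time.

For an internal column node $J$ and two rows $i,r$, sort $J$ by $d_{ir}$, breaking ties by column index. Call the trees *good* if in every such list every $\lambda$ consecutive columns include a member of $Z_J$, and the same holds for the row tree. Given $J$, a fixed set of $\lambda$ columns misses $Z_J$ with probability at most $(1-1/\ell)^\lambda\le n^{-4}$. By (1) there are $O(n^3\log n)$ sets to consider. The trees are therefore good with probability at least $1/2$.

LEMMA 6.3. *Suppose that the trees are good and $K\ge4\tau+2\lambda$. Then every ordering $\pi_{I,J}$ produced in the trial is a Monge sequence of $C[I,J]$.*

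*Proof.* We use induction on $|I|+|J|$. The case of a leaf is Theorem 4.1, so let $I$ and $J$ be internal.

The four orderings used in step (i) are Monge sequences of their submatrices, so their lists are sorted. Consider a critical quadruple of one of these submatrices, on rows $i,r$ and columns $j,s$. In the sorted list, every column between $j$ and $s$ has value $d_{ir}(j)$ or $d_{ir}(s)$, and there are at most $2\tau$ such columns. The same holds for rows, so the quadruple is $2\tau$-close. By Observation 3.3 it is satisfied by $\sigma$. By Observation 3.2, $\sigma$ restricts to a Monge sequence of each of the four submatrices. In particular, $\sigma$ satisfies every quadruple of $C[I,J]$ that has a column in $Z_J$ or a row in $Z_I$, since such a quadruple lies in one of the four.

Now take a critical quadruple of $C[I,J]$, on rows $i,r$ and columns $j,s$. Write $d=d_{ir}$, with $d(j)<d(s)$. Let $\alpha$ be the largest value of $d$ on $Z_J$ that is below $d(j)$, and $\beta$ the smallest that is above $d(s)$. Put $\alpha=-\infty$ or $\beta=+\infty$ if there is no such value.

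Suppose that $v\in J$ has $d(v)<\alpha$, and choose $z\in Z_J$ with $d(z)=\alpha$. By Observation 3.1, $v$ precedes $z$ in $L_{ir}(\sigma)$, and $z$ precedes both $j$ and $s$. Likewise, a column with value above $\beta$ follows both. All columns lying between $j$ and $s$ in $L_{ir}(\sigma)$ thus have values in $[\alpha,\beta]$.

We count the columns of $J$ with values in this interval. At most $4\tau$ have one of the values $\alpha,d(j),d(s),\beta$. By criticality, none has a value strictly between $d(j)$ and $d(s)$. Those with values strictly between $\alpha$ and $d(j)$ are consecutive in sorted order and avoid $Z_J$, so there are fewer than $\lambda$ of them. The same holds between $d(s)$ and $\beta$. Hence $j$ and $s$ are at most $4\tau+2\lambda\le K$ places apart in $L_{ir}(\sigma)$.

The same argument with $Z_I$ applies to $i,r$ in $L^{js}(\sigma)$. Every critical quadruple of $C[I,J]$ is therefore $K$-close in $\sigma$. By Observations 3.3 and 3.2, the ordering produced in step (ii) is a Monge sequence. ∎

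Every submatrix for which a family $F_K$ is constructed has at least $U$ rows and $U$ columns, so Lemma 6.1 applies to it. Together with Lemma 2.1, this shows that a pair of internal nodes costs $O(|I||J|U\log n)$. A pair containing a leaf has $\min(|I|,|J|)\le2U$, and Theorem 4.1 gives the same bound. By (1), a trial takes time
$$O(mnU\log^3n)=O(\sqrt K\,mn^{1+\gamma}\log^3n).$$
This also covers steps 1 and 3.

Once $K\ge4\tau+2\lambda$, Lemma 6.3 shows that each trial ends the algorithm with probability at least $1/2$. The time bound grows only by a factor $\sqrt2$ from one trial to the next. The expected total time is thus $O(\sqrt{\tau+\lambda}\;mn^{1+\gamma}\log^3n)$. Taking $\rho$ close enough to $8/3$ yields our main result.

THEOREM 6.4. *Fix $\varepsilon>0$. Let $C$ be an $m\times n$ matrix, $2\le m\le n$, such that no value occurs more than $\tau$ times in the difference of two distinct rows or of two distinct columns. The algorithm constructs a Monge sequence for $C$, or determines that none exists, in expected time*
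$$O(\sqrt\tau\;m\,n^{11/6+\varepsilon}).$$
*It always answers correctly and does not need to know $\tau$. For nondegenerate $n\times n$ matrices, the expected time can be made $O(n^{2.834})$.*

NOTE. With the bound of [11] in place of [15], the same proof gives $O(\sqrt\tau\,mn^{1.9})$.

Triangle detection and Boolean matrix multiplication are equivalent under subcubic reductions [16]. The following reduction therefore shows that, in our model, every algorithm with exponent below 3 for the nondegenerate problem yields one for Boolean matrix multiplication.

PROPOSITION 6.5. *Suppose that an algorithm which accesses the costs only by comparing diagonals of quadruples decides in time $T(n)$ whether a nondegenerate $n\times n$ matrix has a Monge sequence. Then a triangle in an $n$-vertex graph can be detected in time $O(n^2+T(2n+1))$.*

*Proof.* The $3\times3$ identity matrix $M$ has no Monge sequence [2, Observation 3.2], and all its quadruples have gap at least 1. However, the ordering
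$$(2,3),(1,3),(1,2),(3,2),(3,1),(2,1),(1,1),(2,2),(3,3)\tag{2}$$
violates only the quadruple $Q$ on rows $1,2$ and columns $1,3$. Indeed, the first cell $(i,j)$ of any quadruple has $i\ne j$, and it lies on the larger diagonal only when paired with $(h,h)$, where $h$ is the third index. Unless $(i,j)=(2,3)$, one of $(i,h),(h,j)$ precedes it.

Given a graph, take a row of type 1, a row of type 2, a column of type 1, and a column of type 3 for each vertex. Add one row of type 3 and one column of type 2. Call a cell of type $(1,1)$ *absent* if its two vertices differ, and a cell of type $(1,3)$, $(2,1)$, or $(2,3)$ absent if its two vertices are not adjacent. All other cells are *present*. A quadruple of present cells with the types of $Q$ exists exactly when the graph has a triangle.

Let $\pi$ list the absent cells first, say $P$ of them, and then the present cells with their types in the order (2). Give an absent cell $x$ the cost $-4^{P+1-\pi(x)}$. Give a present cell $x$ of type $(i,j)$ the cost $M_{ij}-4^{P-\pi(x)}$.

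In a quadruple of present cells with two row types and two column types, the diagonals compare as in $M$, because the perturbations sum to less than 1. In every other quadruple, the diagonal of the first cell has the strictly smaller sum. For if that cell is absent, its absolute value is at least four times that of each other entry. If it is present, the contributions of $M$ cancel, and its perturbation exceeds the sum of the other three. So the matrix is nondegenerate, and each comparison can be answered in constant time from types and positions, without computing the costs.

If the graph has no triangle, $\pi$ is a Monge sequence. If it has one, the corresponding quadruple and the added row and column form a $3\times3$ submatrix with the same comparisons as $M$, and no Monge sequence exists. ∎

## 7. CONCLUDING REMARKS AND OPEN PROBLEMS

Three questions remain open.

(1) Can the dependence on $\tau$ be removed from Theorem 6.4? Perturbing the costs does not suffice. Every ordering is a Monge sequence of the $3\times3$ zero matrix, while no positive multiple of the identity has one. By Corollary 6.2, the difficulty lies only in finding the sequence.

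(2) For nondegenerate matrices, Observation 3.3 shows that a Monge sequence forces the number of critical quadruples to be $O(m^{3/2}n)$. Is this bound tight, and can the running time be brought close to it? Theorem 6.4 improves on Theorem 5.2 only when $m$ exceeds roughly $\sqrt\tau\,n^{5/6}$.

(3) Of our three algorithms, only the first uses linear space. Can $O(m^2n+mn\log n)$ time and $O(mn)$ space be achieved together for every matrix?
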